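\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\F{{\mathbb F}}
\def\K{{\mathbb K}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\sloppy

\title{The Randomness Cost of Secure Computation\\ and the Size of Lookup Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Abbe proposed the entropy consumed by a perfectly secure multi-party protocol as a measure of the complexity of a function. We relate this measure to the space of data structures, for Boolean functions of $m$ private bits and honest-but-curious parties of unbounded computing power. With one curious party and polynomially many inputless helpers, the least entropy on the worst input is the logarithm of the size of the smallest table from which the function can be evaluated in polynomial time. This holds up to a factor $1+\e$, an additive $O(\log m)$ and a change of the polynomials. Against $t$ colluding parties, and with at most polynomially many helpers, almost every function needs $tm-O(t^2\log m)$ bits. For fixed $t$ and a large enough polynomial number of helpers, $(1+\e)tm$ bits suffice. Without helpers, polylogarithmic randomness (measured by support size) and a near-linear number of messages can be achieved together exactly when the function is computable in near-linear time on a random access machine with a table of quasi-polynomial size.
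\end{abstract}

\section{Introduction}
Suppose that $m$ parties hold one private bit each, and that one of them is to learn $f(x_1,\dots,x_m)$ while nobody learns anything else. With private channels and an honest majority this is possible for every $f$ \cite{bgw,ccd}, provided that the parties can draw random numbers. Which property of $f$ determines how much randomness they need?

Lee and Abbe \cite{la} posed this question in terms of Shannon entropy. They studied the XOR and the integer sum, suggested that the randomness cost reflects the complexity of $f$, and asked how it scales for polynomials. Their conjecture on the sum was proved for three parties in \cite{dpp}. For general functions, the closest result is due to Kushilevitz, Ostrovsky and Ros\'en \cite{kor}: against one curious party, a constant number of coins suffices if and only if $f$ has circuits of linear size. Beyond constants, circuit size says much less. A circuit of size $s$ gives a protocol with $\poly(t)(\log m+s/m)$ coins against $t$ colluding parties \cite{ckor}, whereas a protocol with $d$ coins gives a circuit of size $2^{O(d)}m$ \cite{kor}. These bounds are exponentially far apart.

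One may also add helpers, i.e., parties that have no input and are as curious as the others. Then $O(t^2\log s)$ coins suffice \cite{gis}, and two suffice for $t=1$ \cite{do}, but the number of helpers grows with $s$. The best lower bounds that we know of under an honest majority are $\Omega(t^2)$ for the XOR \cite{gis}, and $\Omega(m)$ for random functions, which follows from \cite{kor} by counting.

In this paper we replace circuits by algorithms that may consult a precomputed table. We obtain three results.

First, with polynomially many helpers and one curious party, each bit of randomness is worth a doubling of the table of a polynomial-time algorithm (Theorem~\ref{thm:table}). This applies to every Boolean function, up to an additive logarithm. It is accurate to a factor $1+\e$ for the entropy on the worst input, and to a factor $4+\e$ for the average entropy used in \cite{la}.

Second, each additional colluding party costs almost every function about $m$ more bits, as long as $t\ll m/\log m$ and the number of parties is polynomial (Theorem~\ref{thm:poly}). For fixed $t$, polynomially many helpers let us match this bound to a factor $1+\e$. In the same sense, the trace of a typical polynomial of degree $D=m^{\omega(1)}$ over $\F_{2^m}$ costs $t\log D$.

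Third, without any helpers, every function computable in near-linear time on a random access machine can be computed with polylogarithmic randomness in total. If tables of quasi-polynomial size are allowed, the converse holds for protocols with a near-linear number of messages (Theorem~\ref{thm:ram}). An example is reachability in a directed graph given as a list of edges, for which we know of no circuits of near-linear size.

All three results carry logarithmic terms, so they do not bear on the conjecture of \cite{la} about the sum.

Our proofs build on several known ideas. The converses start from the observation, used in \cite{kor}, that little randomness leaves each party with few possible views. The protocols use the gate evaluation of \cite{bgw}, the evaluation of a table along a random curve \cite{bfkr}, limited independence \cite{km,ckor}, and only $t$ randomized parties \cite{cr}. Memory is handled in the manner of perfectly secure oblivious RAM \cite{go,dmn,cns}, with pointers as in \cite{ods}. Load-balanced protocols for RAM programs were given in \cite{bcp}, with statistical security. The new points are the sharp accounting of entropy in both directions, the factor $t$ in the converse, and a simulation of memory whose total entropy is polylogarithmic.

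\section{Notation}
We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2. For a tuple $v$ and a set $S$, $v_S$ consists of the entries of $v$ with indices in $S$. Throughout, $m\geq2$ and $f:\{0,1\}^m\to\{0,1\}$. Probabilities on input $x$ are denoted by $\pp_x$.

\section{One-shot Model and Results}
We use the honest-but-curious network of \cite{la}, and allow helpers and coalitions.

\begin{definition}
There are $N\geq m$ parties, joined pairwise by private channels. For $i\leq m$, party $P_i$ holds the bit $x_i$. The other parties are helpers. A protocol has finitely many synchronous rounds. In each round, a party may draw a discrete random variable whose law depends on what it has seen. It then sends a message, or stays silent, on each of its channels.

The \emph{view} $V_i$ consists of the input of $P_i$, its draws, and the messages that it sends and receives, with their rounds. The \emph{execution} is $V=(V_1,\dots,V_N)$. The protocol computes $f$ \emph{$t$-securely} if
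\begin{itemize}
\item {\bf [Accuracy]} $V_m$ always determines $f(x)$;
\item {\bf [Security]} for every set $S$ of at most $t$ parties, the law of $V_S$ depends on $x$ only through $x_S$ and, if $m\in S$, through $f(x)$.
\end{itemize}
\end{definition}

\begin{definition}
Let $X$ be uniform on $\{0,1\}^m$. Taking infima over $t$-secure protocols for $f$ with $N$ parties, put
\begin{align*}
\rho_{t,N}(f)&=\inf H(V|X),\\
\rho^*_{t,N}(f)&=\inf\max_x H(V|X=x),\\
\rho^0_{t,N}(f)&=\inf\max_x\log|\{v:\pp_x(V=v)>0\}|.
\end{align*}
\end{definition}

The cost defined in \cite{la} is $\rho_{1,m}$. We have $\rho\leq\rho^*\leq\rho^0$, and a protocol that tosses at most $d$ coins shows that $\rho^0\leq d$. None of the costs increases with $N$, since helpers may stay idle. Our upper bounds are on $\rho^0$ and so hold for all three.

\begin{definition}
Let $T\geq m$ be a power of two, $r\geq1$ and $w\geq r+\log T$. A \emph{$(T,r,w)$-machine} has
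\begin{enumerate}
\item a read-only table $F:\{0,1\}^r\to\{0,1\}$,
\item a memory of $T$ bits, initially $x$ followed by zeros,
\item a register of at most $w$ bits, initially zero,
\item a Boolean circuit with at most $w$ binary gates.
\end{enumerate}
In each of $T$ steps, two fixed fields of the register name a table position and a memory cell. The circuit maps the register and the two bits found there to the new register and the new content of the cell. The output is the first bit of the final register.

We let $\sigma_K(f)$ be the least $r$ such that $f$ is computed by a $(T,r,w)$-machine with $T,w\leq K$.
\end{definition}

Thus $2^{\sigma_K(f)}$ is the space of the best data structure for evaluating $f$ within the budget $K$. The details of the machine do not matter. A word RAM with $b$-bit words and time $T'\geq m$ is simulated with $w$ and $T/T'$ polynomial in $b+\log T'$, by keeping the cells it touches in a balanced search tree.

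\begin{thm}\label{thm:table}
For every $\e>0$ there is a constant $c$ such that, for every $f$ and all $K,N\geq m$,
\begin{align}
\rho^0_{1,K^c}(f)&\leq(1+\e)\,\sigma_K(f)+c\log K,\label{eq:up}\\
\sigma_{N^c}(f)&\leq\min\{\rho^*_{1,N}(f),\,4\rho_{1,N}(f)\}+c\log N.\label{eq:down}
\end{align}
\end{thm}

In particular, for any sequence of functions $f_m$ and any scale $g(m)=\omega(\log m)$,
\[
\lim_{c\to\infty}\limsup_{m\to\infty}\frac{\rho^*_{1,m^c}(f_m)}{g(m)}
=\lim_{c\to\infty}\limsup_{m\to\infty}\frac{\sigma_{m^c}(f_m)}{g(m)}.
\]

For the next result, identify $\{0,1\}^m$ with $\F_{2^m}$ by a basis. For $2\leq D\leq2^m$, let $\cC_D$ be the set of functions $x\mapsto\Tr p(x)$, where $p\in\F_{2^m}[Z]$ has degree less than $D$ and $\Tr$ is the trace to $\F_2$. For $D=2^m$ this is the set of all Boolean functions.

\begin{thm}\label{thm:poly}
Let $1\leq t<m\leq N$.
\begin{enumerate}
\item[a)] For an absolute constant $c$, all but a fraction $2^{-N}$ of the functions $f\in\cC_D$ satisfy
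\[\rho_{t,N}(f)\geq t\log D-ct^2\log N.\]
\item[b)] For every $\e>0$ there is a constant $c$ such that, if $N\geq m^c$, every $f\in\cC_D$ satisfies
\[\rho^0_{t,N}(f)\leq(1+\e)\,t\log D+ct^4\log m.\]
\item[c)] For fixed $t$ and large $m$, every $f$ satisfies $\rho^0_{t,m}(f)=O(m\log m)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:ram}
For a sequence of functions $f_m$ the following are equivalent, each being required for all large $m$.
\begin{enumerate}
\item[a)] $f_m$ has a $(T,r,w)$-machine with $T\leq m\polylog m$ and $r\leq w\leq\polylog m$.
\item[b)] $f_m$ has a $1$-secure protocol without helpers that has at most $2^{\polylog m}$ executions on each input, each with at most $m\polylog m$ messages.
\item[c)] For every $t\leq\polylog m$, $f_m$ has a $t$-secure protocol as in b).
\end{enumerate}
\end{thm}

We prove the converses first and the achievability afterwards. The theorems are deduced in Section~\ref{sec:end}.

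\section{Converse Bounds}
Fix an accurate protocol. A view is \emph{possible} if it has positive probability on some input. Possible views $v_1,\dots,v_N$ are \emph{consistent} if every two of them agree on the messages exchanged between their parties.

\begin{lemma}\label{lem:glue}
Consistent views form an execution of positive probability on the input $x$ that they contain. In particular, $v_m$ gives $f(x)$.
\end{lemma}
\begin{proof}
Suppose that, with positive probability, all parties follow these views up to some round. Their next draws are independent, and each equals the recorded one with positive probability. Each party then sends the recorded messages, and by consistency it receives the recorded ones. The claim follows by induction.
\end{proof}

Let $\cX_R=\{x:H(V|X=x)\leq R\}$. Call an execution $v$ on $x$ \emph{typical} if $\pp_x(v)\geq2^{-R-1}$. Markov's inequality for $-\log\pp_x(V)$ gives
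\begin{equation}\label{eq:typ}
\pp_x(V\text{ is typical})\geq\frac1{R+1},\qquad x\in\cX_R.
\end{equation}

\subsection{One curious party}
A \emph{tape} prescribes the outcome of the next draw for every party and every history of that party. Sampling these outcomes independently reproduces the protocol, and fixing the tape makes it deterministic.

A \emph{slot} is a triple (round, sender, receiver). We order the slots by round, breaking ties arbitrarily. A view assigns a value, possibly silence, to each slot that involves its party. For a fixed tape, the value that a party sends at a slot is determined by its input and its earlier slots.

\begin{prop}\label{prop:one}
Suppose that the protocol is $1$-secure, and let $0\leq R\leq m$. There is a machine with $T,w\leq\poly(N)$ and $r\leq R+O(\log N)$ that on every input either finds $f(x)$ or reports failure, and that never fails on $\cX_R$.
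\end{prop}

The number of rounds and the lengths of the messages are not bounded, so the machine cannot just run the protocol.

\begin{proof}
Let $\cL_i$ contain the views of $P_i$ that have probability at least $2^{-R-1}$ on some input. By security, $V_i$ has at most four different laws, so $|\cL_i|\leq2^{R+3}$. All views of a typical execution are in these lists.

Call a tape good for $x$ if all the views that it produces on $x$ are listed. By \eqref{eq:typ}, $\lceil m(R+1)\rceil$ independent tapes are all bad for a given $x\in\cX_R$ with probability at most $e^{-m}<2^{-m}$. As in \cite{adleman}, we fix that many tapes so that each $x\in\cX_R$ has a good one. The machine tries them in turn.

\emph{Search.} Consider one tape, and keep only the listed views that follow it. For each party and each value of its input, arrange these views in a compressed trie according to their sequences of slot values. The machine keeps a current node for each party, initially the root for its input; it fails if that trie is empty. The party's \emph{guess} is the leaf reached from this node by always moving to a child with the most leaves, i.e., along the heavy path \cite{st}.

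If the guesses are consistent, the machine obtains $f(x)$ by Lemma~\ref{lem:glue}. Otherwise, let $\tau$ be the first slot at which the guesses of the sender and the receiver differ. The machine looks in the receiver's trie for a branch that leaves its guess at slot $\tau$ with the sender's value. If there is one, the receiver's node moves to that branch. If not, this tape fails.

By induction on the slots, all guesses agree with the true execution before $\tau$, and the sender's guess is also true at $\tau$. Indeed, a guess that follows the tape and is true so far sends the true message. Hence the required branch exists whenever the tape is good for $x$.

After a move the guesses agree through $\tau$, so $\tau$ strictly increases. Each move therefore leaves the heavy path at or below the current node, and at least halves the number of leaves under that node. There are at most $N(R+3)$ moves.

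\emph{Table.} For each ordered pair $(i,j)$, store also the compressed trie of the sequences sent from $P_i$ to $P_j$ in the retained views of $\cL_i\cup\cL_j$. Each view points to its leaves in these tries. The first disagreement of two guesses on a channel is the slot of the lowest common ancestor of their leaves. The sender's value labels the edge from that ancestor towards its leaf.

All the tries together have $2^R\poly(N)$ nodes. Only the branching slots and the values at these slots are needed. We replace them by their ranks among all such slots and values, which takes $O(R+\log N)$ bits each. Every node stores its slot, its depth, its guess, its children sorted by value, and its $2^a$-th ancestors for all $a$. The leaves for $P_m$ store the output. Each operation above is then a binary search, and a move takes time $\poly(N)$. The table has $2^R\poly(N)$ bits over all the tapes.
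\end{proof}

\subsection{Protocols with few messages}
\begin{prop}\label{prop:few}
Suppose that a $1$-secure protocol has at most $2^R$ executions on each input, each with at most $M\geq1$ messages. Then $f$ has a machine with $w\leq\poly(R+\log(NM))$ and $T\leq(N+M)w$.
\end{prop}
\begin{proof}
Each party has at most $2^{R+2}$ possible views. Fix a tape whose outcomes have positive probability, and keep the views that follow it. A \emph{state} of $P_i$ is its input together with an initial segment of the messages in such a view, with their slots. There are at most $2^{R+2}(M+1)$ states per party. Replace slots and messages by their ranks among those that occur.

For each state, the table lists the states obtained by appending one message. If one of them appends a message \emph{sent} by $P_i$, call that message \emph{pending}. It is unique, since it is what $P_i$ sends next if it receives nothing more. The table also gives the output for each complete view of $P_m$.

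The machine keeps the pending messages of the current states in a priority queue. It repeatedly delivers the earliest one and updates the two parties concerned. This reproduces the execution: the next true message is pending at its sender, and a pending message with an earlier slot would have been sent before it. For the same reason, the queue is empty after the last message. There are $O(N+M)$ queue operations and table searches, on words of $O(R+\log(NM))$ bits.
\end{proof}

\subsection{Coalitions}
Security against $t$ parties shortens the lists from about $2^R$ to about $2^{R/t}$. The reason is that the views of $t-1$ parties can be fixed in advance.

\begin{lemma}\label{lem:lists}
For a $t$-secure protocol, there are lists $\cL_1,\dots,\cL_N$ of possible views, each of size at most $2^{R/t}(R+1)N^{O(t)}$, such that every $x\in\cX_R$ has an execution whose views are all listed.
\end{lemma}
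\begin{proof}
Put $s=(R+1)/t$, and let $v$ be a typical execution on $x$. Start with $S=\emptyset$. As long as $|S|<t$ and some $i$ has $\pp_x(v_i|v_S)<2^{-s}$, add $i$ to $S$. If $|S|$ reached $t$, we would have $\pp_x(v)\leq\pp_x(v_S)<2^{-R-1}$, contradicting typicality. So the process ends with $|S|\leq t-1$ and
\begin{equation}\label{eq:cond}
\pp_x(v_i|v_S)\geq2^{-s}\quad\text{for all }i.
\end{equation}
There are at most $(N+1)^{t-1}$ such sets $S$. By \eqref{eq:typ}, each $x\in\cX_R$ has one set $S$ for which \eqref{eq:cond} holds with probability at least
\[\delta=(R+1)^{-1}(N+1)^{1-t}.\]
Call $(S,x_S,f(x))$ the \emph{type} of $x$. There are $N^{O(t)}$ types. Since $|S\cup\{i\}|\leq t$, the law of $V_S$ depends only on the type, and the law of $V_i$ given $V_S$ depends only on the type and the input of $P_i$.

For each type, draw $\lceil m/\delta\rceil$ independent samples of $V_S$. For each sample, put into $\cL_i$ the views that have conditional probability at least $2^{-s}$ for some input of that type. There are at most $2^{s+1}$ of them.

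For a given $x$, a sample of its type extends to an execution satisfying \eqref{eq:cond} with probability at least $\delta$, and all views of that execution are then listed. So $x$ is missed with probability at most $e^{-m}$, and some choice of samples misses no $x\in\cX_R$.
\end{proof}

\begin{prop}\label{prop:count}
Let $1\leq t<m\leq N$. Let $\cC$ be an $\F_2$-linear space of functions on $\F_2^m$, of dimension $\Delta\geq1$, that is invariant under translations. For an absolute constant $c$, all but a fraction $2^{-N}$ of the $f\in\cC$ satisfy
\[\rho_{t,N}(f)\geq t\log\Delta-ct^2\log N.\]
\end{prop}
\begin{proof}
Let $R$ be the right side. We may assume that $R>0$, so that $\Delta>N^{ct}$. Also $R+1\leq tm+1\leq N^2$.

Suppose that $f$ has a $t$-secure protocol with $H(V|X)\leq R$. By Markov's inequality, $\cX_{R+1}$ has density at least $N^{-2}$. Lemma~\ref{lem:lists}, applied with $R+1$, gives lists of size at most $\ell=\Delta N^{(O(1)-c)t}$.

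Describe each listed view by its input bit, its output bit if it belongs to $P_m$, and one label for each other party. The label identifies the conversation with that party among the at most $2\ell$ conversations that occur in their two lists. The whole description has $O(N^2\ell\log(2\ell))$ bits, which is at most $\Delta/(2N^2)$ when $c$ is large. It determines which tuples of listed views are consistent. By Lemma~\ref{lem:glue}, it therefore determines a set $Y\supseteq\cX_{R+1}$ and the values of $f$ on $Y$.

Choose $\Delta$ points at which the values of a uniform element of $\cC$ are independent and uniform. Every translate of this set has the same property, and by averaging some translate has at least $\Delta/N^2$ points in $Y$. So a description fits at most a fraction $2^{-\Delta/N^2}$ of $\cC$. Summing over the descriptions, the fraction of such $f$ is at most $2^{-\Delta/(2N^2)}$, which is at most $2^{-N}$ for $c\geq4$.
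\end{proof}

\section{Achievability}
\begin{prop}\label{prop:ach}
For every $\e\in(0,1]$ there is a constant $c$ with the following property. Let $f$ have a $(T,r,w)$-machine, let $1\leq t<m$, and let $N\geq\max\{m,(tw)^c\}$. Put $\Lambda=\lceil T(tw)^c/N\rceil$. Then
\[\rho^0_{t,N}(f)\leq\Lambda\big((1+\e)\,tr+ct^4\log(NT)\big),\]
and a protocol meeting this bound sends at most $T(tw)^c$ messages.
\end{prop}

We first evaluate circuits in which a few values are disclosed to each party. We then express table lookups and memory accesses so that these values are independent of the input.

\subsection{Circuits with disclosures}
Call $P_1,\dots,P_t$ \emph{dealers} and all other parties, including $P_m$, \emph{workers}. Only the dealers use randomness. Dealer $d$ draws a string $s_d$, independently of the others. A circuit is a sequence of one-bit gates of five kinds:
\begin{itemize}
\item an \emph{input gate} for each $x_i$;
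\item \emph{dealer gates}, each equal to a bit of some $s_d$;
\item \emph{binary gates}, each a function of two earlier gates;
\item \emph{query gates}, each an arbitrary function of a tuple of earlier gates, called its argument;
\item \emph{fetch gates}, each with an argument and a list of earlier gates. The argument is an address that \emph{selects} a gate of the list, whose value is copied.
\end{itemize}
The last gate must always equal $f(x)$. The size $G$ is the number of gates plus the total length of the arguments; the lists are not counted. Each query gate has a colour in $[J]$. We assume that all colours have equally many query gates, that all query arguments have the same length, and that $N-t\geq\max\{n,J\}$, where $n=2t+1$.

The work is divided into \emph{roles}. Each gate $g$ has $n$ \emph{holders} $(g,a)$, $a\in[n]$. Each bit of each argument has a \emph{relay}, and each query gate has a \emph{server}.

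Split the workers into $n$ nearly equal \emph{classes} and, separately, into $J$ nearly equal colour groups. Spread the holders $(g,a)$ evenly over class $a$. Spread the servers and relays of the query gates of colour $j$ evenly over group $j$, and the other relays evenly over all workers. Each worker then has at most
\[L=O(\lceil tG/N\rceil)\]
roles. It is a server or relay for at most $\lceil4G/N\rceil$ query gates, all of one colour.

The \emph{disclosure} to a set $S$ of parties consists of
\begin{enumerate}
\item the argument of each query gate with a server or relay in $S$,
\item the address of each fetch gate with a holder or relay in $S$,
\item for each gate with a holder in $S$, the set of fetch gates that select it.
\end{enumerate}

\subsection{The protocol}
Let $\F$ be a field of characteristic 2 with $n<|\F|\leq2n$. Fix distinct nonzero $\beta_1,\dots,\beta_n\in\F$, and weights $\lambda_a$ such that $p(0)=\sum_a\lambda_ap(\beta_a)$ whenever $\deg p\leq2t$.

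To \emph{share} $y\in\F$ into a gate $g$ \cite{shamir}, a party forms $p(Z)=y+c_1Z+\dots+c_tZ^t$ and sends $p(\beta_a)$ to holder $(g,a)$, for each $a$. Each $c_e$ is the sum of $t$ \emph{mask symbols}, one sent by each dealer for this purpose. For a dealer gate, the dealer concerned instead takes its own mask symbols as the coefficients.

To \emph{reshare} values $y_1,\dots,y_n$, each holder $(g,a)$ shares $y_a$ into $g$. Every holder then combines the $n$ values that it receives with the weights $\lambda_a$.

The gates are processed in order, at fixed times.
\begin{enumerate}
\item Input or dealer gate: the owner shares its bit into $g$.
\item Binary gate: holder $(g,a)$ receives the class-$a$ shares of the two predecessors. It applies the multilinear polynomial of the gate to them, and the results are reshared.
\item Query gate: each relay receives all shares of its argument bit and forwards the bit to the server. The server shares the value of the gate into $g$.
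\item Fetch gate: the relays likewise forward the address to all holders of $g$. Holder $(g,a)$ asks holder $(g',a)$ of the selected gate $g'$ for its share, and the answers are reshared.
\item At the end, the holders of the last gate send their shares to $P_m$.
\end{enumerate}
By induction, the holders of $g$ have the values $p_g(\beta_a)$ of a polynomial $p_g$ of degree at most $t$ whose constant term is the value of $g$. So the protocol is accurate. It sends $O(t^2G)$ messages.

\begin{lemma}\label{lem:mask}
Let $L'=L$ if there are fetch gates, and $L'=0$ otherwise. Each dealer can generate its mask symbols from
\[O\big(t^3L\log(2t)+t\log N+tL'\log G\big)\]
fair coins so that the following holds for every $|S|\leq t$. Given $x$ and $s_1,\dots,s_t$, the law of $V_S$ depends only on $x_S$, on $f(x)$ if $m\in S$, on the strings of the dealers in $S$, and on the disclosure to $S$.
\end{lemma}
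\begin{proof}
Dealers receive nothing but mask symbols, so the claim holds if $S$ contains no worker. Otherwise some dealer is outside $S$. Fix $x$, all the strings, and the coins of the dealers in $S$. This fixes the value of every gate.

\emph{Uniform masks.} Suppose first that the mask symbols of the other dealers are independent and uniform. Let $A$ be a set of $t$ classes that contains the classes of the workers in $S$. Consider all sharings except those of dealer gates owned by $S$, which $S$ knows. Let $\Xi$ list their values at $\beta_a$, $a\in A$. Each such sharing has fresh uniform coefficients, and for a given $y$ these are in bijection with its $t$ listed values. Hence $\Xi$ is uniform.

We generate $V_S$ from $\Xi$ and the data in the statement. These determine $p_g(\beta_a)$ for all $g$ and all $a\in A$. With the disclosure, this gives all shares, addresses and requests that reach a holder in $S$. A relay in $S$ sees all shares of one gate, and they are determined by the $t$ shares in $A$ and the disclosed bit. The same holds for $P_m$, with the bit $f(x)$. A server in $S$ sees a disclosed argument.

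It remains to generate the mask symbols that a member of $S$ receives when it shares a value $y$. This value is already determined, so $\Xi$ gives the coefficients. The contributions of the dealers outside $S$ are then uniform subject to their sums, independently for different coefficients. This proves the claim for uniform masks.

\emph{Few masks matter.} The polynomial $p_g$ is determined by the value of $g$ and the mask symbols used at $g$, of which each dealer supplies at most $nt$. What a role sees thus depends on the masks of at most three gates: its own, and those whose shares it receives. Adding the input gates of $S$ and the last gate, $V_S$ depends on at most
\[\kappa=nt(3tL+t+1)\]
symbols of each dealer outside $S$. Their positions are determined by $S$ and by the gates selected at the at most $tL'$ fetch gates with a holder in $S$. So at most $B=(N+1)^tG^{tL'}$ sets of positions arise.

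Let $e$ be the least integer with $|\F|^e\geq B$. Each dealer obtains its mask symbols by applying a fixed matrix to a uniform vector in $\F^{\kappa+e}$. In a random matrix, a given set of at most $\kappa$ rows is dependent with probability less than $|\F|^{-e}$. Hence some matrix has independent rows on all $B$ sets. With such matrices, $V_S$ has the same law as with uniform masks, and each dealer uses $(\kappa+e)\log|\F|$ coins.
\end{proof}

By Lemma~\ref{lem:mask}, the protocol is $t$-secure if, for every $|S|\leq t$, the law of the disclosure given the strings of the dealers in $S$ does not depend on $x$.

\subsection{Table lookups}\label{sec:look}
We follow \cite{bfkr}. Suppose that table positions are encoded as points $u\in\F_q^k$, and that a polynomial $\hat F$ of total degree at most $\nu$ agrees with the table at these points. Let $J>t\nu$, and let $q$ be the power of two with $J<q\leq2J$. Fix distinct nonzero $\alpha_1,\dots,\alpha_J\in\F_q$. Interpolation gives constants $\mu_j$ such that
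\[\hat F(u)=\sum_{j=1}^J\mu_j\hat F\big(u+\gamma(\alpha_j)\big)\]
for every curve $\gamma$ in $\F_q^k$ of degree at most $t$ with $\gamma(0)=0$.

Apply to both sides an $\F_2$-linear map $\F_q\to\F_2$ that fixes $1$. A lookup becomes the XOR of $J$ query gates, one of each colour. In lookup number $i$, the gate of colour $j$ has the argument
\begin{equation}\label{eq:arg}
u_i+\sum_{d=1}^t\gamma_{d,i}(\alpha_j),
\end{equation}
where $u_i$ depends only on $x$, and the vectors $\gamma_{d,i}(\alpha_j)$ are part of $s_d$. Each lookup adds $O(tJk\log q)$ to the size.

\begin{lemma}\label{lem:curve}
Suppose that each worker is a server or relay for at most $Q$ query gates. Each dealer can generate all its curves from $Q(k\log q+O(t\log N))$ fair coins so that the following holds for every $|S|\leq t$ and every $x$. Given the curves of the dealers in $S$, the query arguments disclosed to $S$ are independent and uniform.
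\end{lemma}
\begin{proof}
Let $\K$ be the smallest extension of $\F_q$ of degree at least $k$ with $|\K|>2(N+1)^t$. Since $q\leq2N$, we have $\log|\K|\leq k\log q+O(t\log N)$. Fix an $\F_q$-linear surjection $\mathrm{pr}:\K\to\F_q^k$. Dealer $d$ draws uniform $z_{d,1},\dots,z_{d,Q}\in\K$ and sets
\[\gamma_{d,i}(Z)=\sum_{e=1}^t\mathrm{pr}\Big(\sum_{l=1}^Q\theta_{d,i,l,e}\,z_{d,l}\Big)Z^e,\]
where the $\theta_{d,i,l,e}\in\K$ are public constants.

Let $S$ contain $t'$ workers. Then at least $t'$ dealers are outside $S$. At most $t'Q$ arguments $(i,j)$ are disclosed, and because of the colours at most $t$ of them have the same $i$. Form the matrix with these pairs as rows, the pairs $(d,l)$ with $d\notin S$ as columns, and entries $\sum_e\theta_{d,i,l,e}\alpha_j^e$. It has at least as many columns as rows. If it has full row rank, the disclosed arguments \eqref{eq:arg} are independent and uniform.

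For uniformly random constants the entries are independent and uniform, since the $\alpha_j$ are distinct and nonzero. The rank is then deficient with probability at most $\sum_{a\geq1}|\K|^{-a}\leq2/|\K|$. There are at most $(N+1)^t$ sets $S$, so some choice of constants works for all of them.
\end{proof}

\subsection{Memory}\label{sec:mem}
We first arrange that nothing is read twice. Place the $T$ cells at the leaves of a complete binary tree, and store each node in a \emph{record}. The record of a leaf holds its bit. The record of an inner node holds pointers to the current records of its children.

Time is divided into \emph{ticks}, and each tick writes one record, which may be a dummy. The initial tree is written from the leaves up, and a pointer to the root is kept. A step of the machine reads the records on a path from the root to a leaf, one per tick. It then writes new records for these nodes from the leaf up.

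This is a fixed schedule of $U=O(T\log T)$ ticks, which we pad to a power of two. A reading tick $u$ reads the record written at some tick $p(u)<u$. The map $p$ depends only on $x$. It is injective, because a record that is read is replaced.

Consider each dyadic interval $I$ of at least two ticks, with halves $I^-$ and $I^+$. The string $s_d$ contains the table of a permutation $\pi_{d,I}$ of $I$, and we put $\pi_I=\pi_{t,I}\circ\dots\circ\pi_{1,I}$. A pointer to the record of tick $p$ consists of $p$ and the values $\pi_I(p)$ for all $I\ni p$. The circuit proceeds as follows.
\begin{enumerate}
\item After the last tick of $I^-$, it builds an array $A_I$ of new gates, indexed by $I$. The record of each $p\in I^-$ is at position $\pi_I(p)$, and the other positions are zero.
\item At tick $u$, for every $I$ with $u\in I^+$, it fetches the entry of $A_I$ at address $\pi_I(\phi_I(u))$, with one fetch gate per bit. Here $\phi_I(u)=p(u)$ if $u$ is a reading tick with $p(u)\in I^-$, and $\phi_I(u)=u$ otherwise.
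\end{enumerate}
The address is taken from the pointer in the first case, and from a fixed entry of the table of $\pi_I$ in the second. For a reading tick, exactly one $I$ has $p(u)\in I^-$ and $u\in I^+$. The circuit keeps the entry fetched from that array, which is the required record.

A sorting network \cite{batcher} moves items to positions given by a permutation, by sorting on the target positions. This also inverts and composes permutations. Pointers and records have $O(\log^2U)$ bits, so the memory adds $tT\polylog(2T)$ to the size.

\begin{lemma}\label{lem:perm}
Each dealer can draw its family $(\pi_{d,I})_I$ from a law supported on $2^{O(tL\log U)}$ points so that the following holds for every $|S|\leq t$. Given the permutations of the dealers in $S$, the joint law of parts 2) and 3) of the disclosure does not depend on $x$.
\end{lemma}
\begin{proof}
Call a law on families $(\pi_I)_I$ \emph{locally uniform} if every conjunction of at most $tL$ conditions $\pi_I(u)=b$ has the same probability as for independent uniform permutations. This property is preserved by composing with fixed permutations on either side.

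There are at most $\sum_I|I|^2\leq2U^2$ such conditions. So local uniformity is a system of at most $(2U^2)^{tL}$ linear equations on the law, and the uniform law solves it. By Carath\'eodory's theorem, as in \cite{kmeg}, some solution is supported on at most $(2U^2)^{tL}+1$ points. Every dealer uses this law.

If $S$ has no worker, nothing is disclosed. Otherwise some dealer is outside $S$, and we condition on the permutations of all the other dealers. The map $\phi_I:I^+\to I$ is injective and depends only on $x$. Extend it to a permutation of $I$. Then the family $\psi_I=\pi_I\circ\phi_I$ is locally uniform.

A disclosed address is a value $\psi_I(u)$. A gate at position $b$ of $A_I$ is selected at tick $\psi_I^{-1}(b)$ if that tick is in $I^+$, and is never selected otherwise. No other gate is ever selected. Since $S$ has at most $tL$ roles, parts 2) and 3) are a fixed function of at most $tL$ values $\psi_I(u)$ or $\psi_I^{-1}(b)$, at places that depend only on $S$. These values have the same joint law as for uniform permutations.
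\end{proof}

\subsection{Proof of Proposition \ref{prop:ach}}
Put
\[\eta=\lceil\e^{-1}\log(2tr)\rceil,\quad k=\lceil r/\eta\rceil,\quad J=tk2^\eta,\]
and take $q$ as in Section~\ref{sec:look}. Cut a table position into $k$ blocks of at most $\eta$ bits, and pad each block with zeros to an element of $\F_q$. The table extends to a polynomial of degree less than $2^\eta$ in each variable. Thus $\nu=k(2^\eta-1)$ and $t\nu<J$. Since $q\leq2tr2^\eta$, we have $\log q\leq(1+\e)\eta$, and so
\begin{equation}\label{eq:rate}
k\log q\leq(1+\e)r+2\eta.
\end{equation}

Unroll the $T$ steps of the machine, using Sections~\ref{sec:look} and~\ref{sec:mem} for the table and the memory. Both $J$ and $G/T$ are at most $(tw)^{O(1/\e)}$. For $c$ large enough, it follows that $N-t\geq\max\{n,J\}$, that $L=O(\Lambda)$, that we may take $Q=\Lambda$, and that there are at most $T(tw)^c$ messages.

Each dealer draws its masks, curves and permutations independently. Part 1) of the disclosure depends only on $x$ and the curves, and parts 2) and 3) depend only on $x$ and the permutations. So Lemmas~\ref{lem:mask}--\ref{lem:perm} show that the protocol is $t$-secure.

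By \eqref{eq:rate} and $\eta\leq\log N$, the curves of the $t$ dealers cost at most $\Lambda((1+\e)tr+O(t^2\log N))$ bits. The masks and permutations add $O(t^4\Lambda\log(NT))$ to the logarithm of the number of executions. \qed

\begin{remark}
Only the permutations are drawn from a non-uniform law. If $N\geq T^2(tw)^c$, the circuit can scan the whole memory at each step and needs no permutations. Hence \eqref{eq:up} and Theorem~\ref{thm:poly} also hold when randomness is counted in fair coins.
\end{remark}

\section{Proofs of the Theorems}\label{sec:end}
\begin{proof}[Proof of Theorem \ref{thm:table}]
Inequality \eqref{eq:up} is Proposition~\ref{prop:ach} with $t=1$ and enough parties to make $\Lambda=1$.

For \eqref{eq:down}, storing the truth table gives $\sigma_{N^c}(f)\leq m$, so only values $R\leq m$ are needed below. If a protocol has $H(V|X=x)\leq R$ for all $x$, the machine of Proposition~\ref{prop:one} never fails. This proves the bound with $\rho^*$.

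Now take a protocol with $H(V|X)\leq R/4$. The probability of an execution is the product, over the parties, of the probabilities of their draws, and the $i$-th factor is a function of $V_i$. Hence $H(V|X=x)=\sum_ih_i(x)$, where $h_i(x)\geq0$ is determined by the law of $V_i$. By security, $h_i(x)$ depends only on the input of $P_i$ when $i\neq m$, and $h_m(x)$ depends only on $(x_m,f(x))$.

Let $b(a)$ be a most frequent value of $f$ among the inputs with $x_m=a$. If $f(x)=b(x_m)$, then for each $i$ at least a quarter of all inputs have the same value of $h_i$ as $x$. So $h_i(x)\leq4\,\mathbb{E}h_i(X)$ for all $i$, and $x\in\cX_R$. We run the machine of Proposition~\ref{prop:one} and output $1-b(x_m)$ if it fails. This computes $f$ on every input.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
a) The space $\cC_D$ is linear and invariant under translations. For a basis $b_1,\dots,b_m$ of $\F_{2^m}$, a polynomial $p$ of degree less than $D$ is determined by the $m$ functions $\Tr(b_ip)\in\cC_D$. Thus $2^{mD}\leq|\cC_D|^m$, i.e., $\dim\cC_D\geq D$. Apply Proposition~\ref{prop:count}.

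b) We use the following consequence of a theorem of Kedlaya and Umans \cite[Thm.~5.1]{ku}. For every fixed $\delta>0$, a polynomial of degree less than $D$ over $\F_{2^m}$ has a data structure of $D^{1+\delta}\poly(m)$ bits, from which it can be evaluated at any point in deterministic time $\poly(m,\log D)$ with random access. So every $f\in\cC_D$ has a machine with $T,w\leq\poly(m)$ and $r\leq(1+\delta)\log D+O(\log m)$. For $D=2^m$ the truth table already does this. Apply Proposition~\ref{prop:ach} with $\delta$ in place of $\e$, where $(1+\delta)^2\leq1+\e$, and with a polynomial number of parties that makes $\Lambda=1$. Any further helpers stay idle.

c) Cut $x$ into $\nu=\lceil m/(2t)\rceil$ blocks of at most $2t$ bits, and encode each block by the indicator vector of its value. Then $f$ is a polynomial of degree at most $\nu$ in $k\leq4^t\nu$ variables. Take $J=t\nu+1$, which is at most $m-t$ for large $m$. The circuit consists of this encoding and one lookup, and has no fetch gates. For fixed $t$ we get $G=O(m^2\log m)$, $L=O(m\log m)$ and $Q=1$. Lemmas~\ref{lem:mask} and~\ref{lem:curve} give a $t$-secure protocol with $O(m\log m)$ coins.
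\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ram}]
Assume a). Proposition~\ref{prop:ach} applies with $N=m$ for large $m$, and $\Lambda$ and $r$ are polylogarithmic. This gives c), which contains b). Proposition~\ref{prop:few} shows that b) implies a).
\end{proof}

\section{Open problems}
Without helpers and for fixed $t$, the cost of the hardest function is now known to lie between $tm-O(\log m)$ and $O(m\log m)$, and the remaining logarithmic factor is open. We also do not know whether the bound on the number of messages can be dropped from Theorem~\ref{thm:ram}. Proposition~\ref{prop:one} needs no such bound, but gives only polynomial time.

For $t\geq2$, the lists of Lemma~\ref{lem:lists} certify the value of $f$ but do not come with a way to find it, so the analogue of Theorem~\ref{thm:table} with a sharp constant is open for individual functions. Finally, Proposition~\ref{prop:count} applies to polynomials of degree $d$ in $m$ variables over $\F_2$, with $\Delta=\sum_{i\leq d}\binom mi$. By Proposition~\ref{prop:ach}, a data structure of size $\Delta^{1+\e}\poly(m)$ with polynomial evaluation time would match that bound, for fixed $t$ and polynomially many helpers.

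\end{document}
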